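\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\cX{{\mathcal X}}
\def\cA{{\mathcal A}}
\def\cN{{\mathcal N}}
\def\Cfb{C_{\mathrm{fb}}}

\title{No Finite Q-Graph Attains the Feedback Capacity of the Ising Channel with 9 to 12 Symbols or a Sufficiently Large Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning has been used to find the feedback capacity of the Ising channel with $q\le 8$ symbols. The learned policy visits finitely many beliefs, and these form a finite graph, called a Q-graph, whose upper and lower bounds coincide. We prove that no such solution exists for $9\le q\le 12$, nor for any sufficiently large $q$. For these alphabets, the optimal policy visits infinitely many beliefs, every finite Q-graph gives an upper bound strictly above the capacity, and every input distribution on a finite Q-graph has a rate strictly below it. For sufficiently large $q$, even approximation requires superpolynomial graphs: each of the two Q-graph bounds needs $q^{\Omega(\log q)}$ nodes to come within $q^{-4}$ of the capacity. The proofs rest on a description of the capacity, valid for all $q\ge3$, as the logarithm of an eigenvalue of an operator that acts on norms. The finitely many alphabet sizes between the two ranges remain open.
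\end{abstract}

\section{Introduction}

The feedback capacity of a unifilar finite state channel (FSC) is the optimal average reward of a Markov decision process (MDP) \cite{PCVW,TM}. The state of this MDP is the decoder's belief about the channel state, so its dimension grows with the alphabet.

A standard route to an exact solution is to summarize the past outputs by a node of a finite graph, called a \emph{Q-graph}. Each such graph gives single-letter upper and lower bounds \cite{SPP,SHP,dual}. Whether some finite graph always makes the upper bound tight was raised in \cite[Remark 1]{SPP} and left open in \cite{SHP}. Negative results on computing the feedback capacity are known \cite{GBSP,Maj}, but they concern classes of channels and do not decide the question for a given channel.

Aharoni, Sabag and Permuter \cite{ASP1} proposed to find the graph by reinforcement learning (RL), with the aim of handling large alphabets. Their test case was the Ising channel \cite{BB}, whose binary version had been solved in \cite{EP}. They solved the ternary version and expected the method to extend to every alphabet size $q$. In \cite{ASP2} they reached $q\le8$. For $q>8$ they gave bounds, and they observed that the numerical solutions no longer formed a finite graph. The exact results reported in the recent survey \cite{survey} also stop at $q=8$. The simulations leave open whether a finite solution has merely been missed. Moreover, a graph can give a tight upper bound without describing the optimal policy \cite[Remarks 6 and 7]{SPP}.

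We show that no finite solution exists when $9\le q\le12$ or when $q$ is sufficiently large. Thus, nine is the first alphabet size at which the method fails, and it succeeds for only finitely many sizes. For large $q$, we also bound from below the size of any graph that approximates the capacity.

The difficulty is that neither the capacity nor the optimal policy is known in these ranges, so the policy has to be analyzed without being computed. We do this through a dual form of the MDP, in which the value function becomes a norm. For $9\le q\le 12$, the belief turns out to remember the length of a run of equal outputs. For large $q$, each output leaves a trace in the belief that, along suitable output sequences, decays geometrically and never vanishes.

Section \ref{sec:pre} defines the problem, and Section \ref{sec:main} states the results. Section \ref{sec:dual} develops the dual MDP. Sections \ref{sec:small} and \ref{sec:large} analyze the optimal policy in the two ranges, and Section \ref{sec:graphs} draws the consequences for Q-graphs. Section \ref{sec:conc} concludes.

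\section{Notation and Problem Definition}\label{sec:pre}

\subsection{Notation}
The alphabet is $\cX$, with $q=|\cX|\ge3$ and $n=q-1$. Logarithms are natural, and $D$ is the relative entropy. Vectors are nonnegative and indexed by $\cX$, and inequalities between them hold coordinatewise. The standard basis vectors are $e_x$, and $\mathbf 1$ is the all-ones vector.

\subsection{The Ising channel}
At time $t$, the output $Y_t$ is the input $X_t$ or the state $S_{t-1}$, each with probability $1/2$. The new state is $S_t=X_t$. This is a strongly connected unifilar FSC.

\begin{theorem}[\cite{PCVW}]\label{thm:known}
For a strongly connected unifilar FSC whose initial state is known at both ends,
\[
\Cfb=\lim_{N\to\infty}\ \sup_{\{p(x_t|s_{t-1},y^{t-1})\}}\frac1N\sum_{t=1}^N I(X_t,S_{t-1};Y_t|Y^{t-1}).
\]
\end{theorem}

In the corresponding MDP, a \emph{belief} $z$ is the law of the state given the past outputs. An \emph{action} at $z$ is a joint law $P(s,x)$ with first marginal $z$; its second marginal is $P_X$. The output law is $T=(z+P_X)/2$. The belief $z_y$ that follows the output $y$ is given by
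\begin{equation}\label{eq:update}
T(y)z_y(x)=\tfrac12P(y,x)\quad(x\ne y),\qquad T(y)z_y(y)=\tfrac12\big(P(y,y)+P_X(y)\big).
\end{equation}
In particular, $z(y)=0$ implies $z_y=e_y$. The reward is $I(P)=H(T)-P(X\ne S)\ln2$.

\subsection{Q-graphs}
A \emph{Q-graph} $G$ is a finite, strongly connected directed graph in which each node $\nu$ has one outgoing edge for each output $y$, leading to $g(\nu,y)$. An \emph{input distribution on $G$} is a kernel $p(x|s,\nu)$. It makes the pair $(S,Q)$ of channel state and node a Markov chain. The upper bound of \cite{SPP}, in the form of \cite{SHP}, is
\[
\overline C(G)=\max I(X,S;Y|Q),
\]
where the maximum is over the polytope of all stationary laws of $(S,Q,X)$.

Restricting to inputs with a unique stationary law, as in \cite{SPP}, gives the same supremum. Indeed, if the channel outputs its state at every step, then the inputs determine the last state and all outputs but the first. Hence, every input of full support makes $(S,Q)$ irreducible, and the stationary laws of such inputs are dense in the polytope.

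A \emph{graph-based encoder} is a stationary law that satisfies the Markov chain $S'-Q'-(Q,Y)$, where primes denote the next time step. Equivalently, \eqref{eq:update} maps the belief $p(\cdot|\nu)$ and the output $y$ to the belief $p(\cdot|g(\nu,y))$. Its rate $I(X,S;Y|Q)$ is the Q-graph lower bound \cite{SPP,SHP}.

\section{Main Results}\label{sec:main}

Let $\cN$ be the set of convex, positively homogeneous, nondecreasing and permutation-invariant functions $\Phi$ on $\mathbb R_+^{\cX}$ with $\Phi(e_x)=1$. For vectors $u$ and $\alpha>0$, define vectors $w_y=w_y(u,\alpha)$ and an operator $\cA$ by
\begin{equation}\label{eq:op}
w_y(y)=\alpha_y,\qquad w_y(x)=\frac{u_y^2}{4\alpha_x}\quad(x\ne y),\qquad
\cA\Phi(u)=\inf_{\alpha\ge u,\ \alpha>0}\ \sum_y\Phi(w_y).
\end{equation}
Our first theorem is the tool for the other two.

\begin{theorem}\label{thm:dual}
For every $q\ge3$, there exist $\Phi\in\cN$ and $\lambda>0$ with $\cA\Phi=\lambda\Phi$. For any such pair, $\Cfb=\ln\lambda$, and the function
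\begin{equation}\label{eq:h}
h(z)=\min_{u\ne0}\Big[\ln\Phi(u)-\sum_x z(x)\ln u_x\Big]
\end{equation}
solves the Bellman equation. More precisely, every action $P$ at a belief $z$ satisfies
\[
\Delta(P):=\ln\lambda+h(z)-I(P)-\sum_yT(y)h(z_y)\ge0,
\]
and exactly one action at $z$ gives equality.
\end{theorem}

We fix such a pair and call the policy with $\Delta=0$ \emph{the optimal policy}.

\begin{theorem}\label{thm:main}
There is an absolute constant $q_0$ such that the following hold if $9\le q\le12$ or $q\ge q_0$.
\begin{enumerate}
\item From every initial belief, the optimal policy can reach infinitely many beliefs, and it uses infinitely many values of the probabilities $P(X=x|S=s)$.
\item Every Q-graph has $\overline C(G)>\Cfb$.
\item Every graph-based encoder has $I(X,S;Y|Q)<\Cfb$. Furthermore, every input distribution on a Q-graph has
\[
\limsup_{N\to\infty}\frac1N\sum_{t=1}^N I(X_t,S_{t-1};Y_t|Y^{t-1})<\Cfb.
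\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $q\le8$, a finite Q-graph gives matching bounds \cite{ASP2}, so the value nine cannot be lowered. We do not compute $q_0$, and we do not prove the theorem for $13\le q<q_0$.
\end{remark}

For large alphabets, the failure is also quantitative.

\begin{theorem}\label{thm:size}
There are absolute constants $q_0$ and $\kappa\in(0,1)$ with the following property. Let $q\ge q_0$, let $1\le k\le\sqrt q$ be an integer, and let $G$ have at most $q^{k/3}$ nodes. Then $\overline C(G)\ge \Cfb+\kappa^kq^{-3}$, and every graph-based encoder on $G$ has rate at most $\Cfb-\kappa^kq^{-3}$.
\end{theorem}

Taking $k=\lfloor \ln q/(2\ln(1/\kappa))\rfloor$ shows that either bound needs $q^{\Omega(\log q)}$ nodes to reach accuracy $q^{-4}$.

\section{The Dual MDP}\label{sec:dual}

The operator \eqref{eq:op} comes from the Bellman inequality of the duality bound \cite{dual,ASP2}, with the graph left unspecified; see \eqref{eq:dualbell}. The function \eqref{eq:h} is the entropy of the convex corner $\{\Phi\le1\}$ in the sense of \cite{CKLMS}. The fixed-point step below is standard in nonlinear Perron--Frobenius theory \cite{LN}.

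\subsection{Proof of Theorem \ref{thm:dual}}

\emph{Step 1: the eigenvector.} Every $\Phi\in\cN$ satisfies $\|u\|_\infty\le\Phi(u)\le\|u\|_1$ and is $1$-Lipschitz in $\ell_1$. Hence, $\cN$ is convex and compact for uniform convergence on the simplex. The coordinates of $w_y$ are jointly convex in $(u,\alpha)$, so $\cA\Phi$ is convex. It is also homogeneous, nondecreasing and symmetric, and $\cA\Phi(u)\ge\|u\|_1$. The map $\cA$ preserves order and scaling, so it is continuous on $\cN$. Schauder's theorem, applied to $\Phi\mapsto\cA\Phi/\cA\Phi(e_x)$, gives $\Phi$ and $\lambda$.

For $u\ne0$, the infimum in \eqref{eq:op} is attained, because the sum diverges when some $\alpha_x$ tends to $0$ or $\infty$. We call any optimal $\alpha$ a \emph{minimizer at $u$}. We call $u$ a \emph{unit} vector if $\Phi(u)=1$.

\emph{Step 2: duals.} The minimum in \eqref{eq:h} is attained by compactness, and $0\le h(z)\le H(z)$. As an infimum of affine functions, $h$ is concave and upper semicontinuous. It is therefore continuous on the simplex \cite[Thm.~10.2]{Rock}. Put
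\[
B(z,u)=\ln\Phi(u)-\sum_xz(x)\ln u_x-h(z)\ge0,
\]
and call $u$ a \emph{dual} of $z$ if $B(z,u)=0$. The unit duals maximize $\sum_x z(x)\ln u_x$ over the convex set $\{\Phi\le1\}$, so they agree on the support of $z$. By the first-order condition, $u$ is a dual of $z$ if and only if $\Phi(u)z(x)=u_xc_x$ for all $x$, for some subgradient $c\ge0$ of $\Phi$ at $u$. Thus, every $u\ne0$ is a dual of some belief. Since $c\le\mathbf 1$, a unit dual satisfies $z\le u$.

\emph{Step 3: the Bellman equation.} Let $u$ be a unit vector with minimizer $\alpha$. Then $T_u(y)=\Phi(w_y)/\lambda$ is a positive probability vector. Let $P$ be an action at a belief $z$ with $B(z,u)<\infty$. Given $(S,X)=(s,x)$, the mean of $\ln w_Y(X)$ is $\ln\alpha_s$ if $x=s$, and $\ln(u_s/2)$ otherwise. Writing each $h(z_y)$ in terms of $B(z_y,w_y)$ therefore gives
\begin{equation}\label{eq:identity}
\Delta(P)+B(z,u)=D(T\|T_u)+\sum_sP(s,s)\ln\frac{\alpha_s}{u_s}+\sum_yT(y)B(z_y,w_y).
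\end{equation}
Taking $u$ to be a dual of $z$ shows that $\Delta(P)\ge0$. Equality holds if and only if
\begin{equation}\label{eq:equality}
T=T_u,\qquad w_y\text{ is a dual of }z_y\text{ for all }y,\qquad P(s,s)=0\text{ whenever }\alpha_s>u_s.
\end{equation}

To construct such an action, take a unit dual $u$ that vanishes off the support of $z$. Since $t\ge1+\ln t$, the pair $(u,\alpha)$ minimizes the convex function
\[
\lambda^{-1}\sum_y\Phi\big(w_y(u',\alpha')\big)-\sum_xz(x)\ln u'_x
\]
over $\alpha'\ge u'$, with $u'$ of the same support. The Karush--Kuhn--Tucker conditions give subgradients $c^y\ge0$ of $\Phi$ at $w_y$, and numbers $R_x\ge0$ that vanish when $\alpha_x>u_x$, such that $M_y(x)=w_y(x)c^y_x$ satisfies
\begin{align}
M_x(x)&=R_x+\sum_{y\ne x}M_y(x),\label{eq:in}\\
\lambda\Phi(u)z(y)&=R_y+2\sum_{x\ne y}M_y(x).\label{eq:out}
\end{align}
These are the conditions for $\ln\alpha'_x$ and $\ln u'_y$, respectively. Set $P(y,y)=R_y/\lambda$, and $P(y,x)=2M_y(x)/\lambda$ for $x\ne y$. This is an action at $z$ with $T(y)z_y=M_y/\lambda$, so it satisfies \eqref{eq:equality}.

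For any policy, telescoping gives
\begin{equation}\label{eq:tele}
\sum_{t=1}^NI(X_t,S_{t-1};Y_t|Y^{t-1})=N\ln\lambda-\sum_{t=1}^N\mathbb E\Delta(P_t)+O(1).
\end{equation}
By Theorem \ref{thm:known}, $\Cfb=\ln\lambda$.

\emph{Step 4: uniqueness.} Since $\alpha\ge u$,
\begin{equation}\label{eq:alt}
\frac{w_b(a)}{w_b(b)}\le\frac{u_b}{4u_a}\qquad(a\ne b,\ u_a>0).
\end{equation}
Start from a unit vector with $u_a>0$. Follow the outputs $b,a,b,a,\dots$, each time replacing $u$ by $w_y/\Phi(w_y)$. By \eqref{eq:alt}, the coordinate $u_a$ tends to zero along the odd steps.

The triples $(u,z,z')$ in which $u$ is a unit dual of both beliefs form a compact set. Take one that maximizes $\delta=|z(a)-z'(a)|$. Choose a minimizer at $u$, and actions with $\Delta=0$ at $z$ and $z'$. By \eqref{eq:equality}, these actions have the same output law, and $w_y$ is a dual of both $z_y$ and $z'_y$. The identity $2T=z+\sum_yT(y)z_y$ gives
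\[
z(a)-z'(a)=-\sum_yT(y)\big(z_y(a)-z'_y(a)\big).
\]
As all $T(y)$ are positive, every successor triple also attains $\delta$. If $\delta>0$, then $u_a\ge\delta$ throughout the alternating sequence, which is impossible. Thus, each $u\ne0$ is a dual of exactly one belief, denoted by $z(u)$. Now \eqref{eq:equality} determines $T$ and all $z_y$, and \eqref{eq:update} determines $P$. \qed

\subsection{Properties of the optimal policy}

The optimal policy gives every output a positive probability. By uniqueness, it commutes with permutations of $\cX$. It is continuous, because its graph $\{\Delta=0\}$ is closed. Let $\mathsf P_z^\ell$ be the law of its first $\ell$ outputs from the belief $z$. Iterating \eqref{eq:identity} shows that any policy started at $z$ satisfies
\begin{equation}\label{eq:KL}
D\big(P_{Y^\ell}\,\|\,\mathsf P^\ell_{z(u)}\big)\le B(z,u)+\sum_{t=1}^\ell\mathbb E\Delta(P_t).
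\end{equation}

For $w\ne0$, define the \emph{mass vector} $m(w)=\Phi(w)z(w)$. Put $c_x(w)=m_x(w)/w(x)$, with $c_x(w)=0$ if $w(x)=0$. We use three facts.
\begin{itemize}
\item[(F1)] $c(w)\le\mathbf 1$, and $\langle c(w),v\rangle\le\Phi(v)$ for all $v\ge0$, with equality at $v=w$. In the positive coordinates of $w$, $\Phi$ is differentiable with gradient $c(w)$.
\item[(F2)] If $w(x)\ge w(x')$, then $c_x(w)\ge c_{x'}(w)$.
\item[(F3)] Let $0\neq w'\le w$. Then $\Phi(w')=\Phi(w)$ if and only if $w'=w$ on the support of $m(w)$, and in that case $m(w')=m(w)$. In particular, $z(w)=e_y$ if and only if $\Phi(w)=w(y)$.
\end{itemize}
Fact (F1) follows from Steps 2 and 4. For (F2), apply (F1) to $w$ with the two coordinates exchanged; ties follow from symmetry. For (F3), either condition makes one of $c(w),c(w')$ a subgradient at both points that vanishes where they differ.

From now on, for any $u\ne0$ and any minimizer, we write $M_y=m(w_y)$ and $R_y=\lambda\Phi(u)P(y,y)$, where $P$ is the optimal action at $z(u)$. By \eqref{eq:equality}, $M_y=\lambda\Phi(u)T(y)z_y$, equations \eqref{eq:in} and \eqref{eq:out} hold, and $R_y>0$ implies $\alpha_y=u_y$.

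Let $\alpha_*$ be the infimum of all coordinates of all minimizers at unit vectors. It is positive, since a unit vector has a coordinate $u_y\ge1/q$, and $w_y\le\lambda\mathbf 1$. Put $\eta=\min(\alpha_*,4\alpha_*^2)$.

\begin{lemma}\label{lem:threshold}
If $u$ is a unit dual of $z$ and $u_x<\eta$, then $z(x)=0$. Moreover, the optimal policy can reach some belief $e_s$ from every belief.
\end{lemma}
\begin{proof}
Let $u_x\le t\eta$ with $t<1$. Then $R_x=0$, so by \eqref{eq:out} some $x'\ne x$ has $z_x(x')\ge z(x)/(2q)$. Also, $w_x(x')/\Phi(w_x)\le u_x^2/(4\alpha_*^2)\le t^2\eta$. After $j$ such steps, the inequality $z\le u$ gives $z(x)(2q)^{-j}\le t^{2^j}\eta$. Hence, $z(x)=0$.

The alternating sequence of Step 4 therefore reaches a belief with $z(a)=0$. One more output $a$ gives $e_a$.
\end{proof}

It thus suffices to prove part 1 of Theorem \ref{thm:main} from the initial belief $e_s$.

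\section{The Optimal Policy for $9\le q\le12$}\label{sec:small}

Fix $s$, and let $b$ denote any other symbol. Write $(u_s;u_b)$ for the vector with $u_s$ at $s$ and $u_b$ elsewhere. Write $[1;\sigma;r]$ for the vector with $1$ at $b$, $\sigma$ at $s$, and $r$ elsewhere.

Consider the belief $(\theta;(1-\theta)/n)$. Under the optimal policy, the output $s$ leads to a belief of the same form, whose parameter we call $f(\theta)$. The map $f$ is continuous, and $f(0)=1$. We show that the orbit of $1$ under $f$ is infinite.

By averaging, we may take the dual and the minimizer to be $(u_s;u_b)$ and $(\alpha_s;\alpha_b)$. Then
\begin{equation}\label{eq:sym}
w_s=\alpha_s(1;\rho'),\quad \rho'=\frac{u_s^2}{4\alpha_s\alpha_b},\qquad
w_b=\alpha_b[1;\sigma;r],\quad r=\frac{u_b^2}{4\alpha_b^2}\le\frac14,\quad \sigma=\frac{r\alpha_b}{\alpha_s}.
\end{equation}
Put $L(\rho)=\Phi(1;\rho)$ and $\beta=\Phi(\mathbf 1)/q$. The gradient of $\Phi$ at $\mathbf 1$ is $\beta\mathbf 1$. Hence, $L'(1)=n\beta$ and, for every $q$,
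\begin{equation}\label{eq:beta}
\Phi(v)\ge\beta\|v\|_1 .
\end{equation}

\subsection{Estimates on the norm}

\begin{lemma}\label{lem:num}
For $9\le q\le12$, we have $\lambda<5.11$, $1/\lambda\le\beta<1/4$ and $2L(1/2)+\beta<3$.
\end{lemma}
\begin{proof}
The inequality $\cA\Phi(u)\ge\|u\|_1$ gives $\beta\ge1/\lambda$. At $u=e_s$, \eqref{eq:beta} gives
\[
\lambda\ge\min_{t>0}\Big[\beta\Big(1+\frac n{4t}\Big)+nt\Big]=\beta+n\sqrt\beta .
\]
Choosing $\alpha=u$ in \eqref{eq:op} for $u=\mathbf 1$, $(1;\frac14)$ and $(1;\frac12)$ gives
\[
\lambda\beta\le L(\tfrac14),\qquad (\lambda-\tfrac n4)L(\tfrac14)\le q\beta,\qquad (\lambda-1)L(\tfrac12)\le\tfrac n2L(\tfrac14).
\]
It follows that $\lambda^2-1\ge n\sqrt\lambda$ and $\lambda^2-n\lambda/4\le q$. These two inequalities are the achievable rate and the upper bound of \cite{ASP2}. It also follows that
\[
2L(\tfrac12)+\beta\le\beta\Big(1+\frac{nq}{(\lambda-1)(\lambda-n/4)}\Big).
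\]
Substitution gives the following bounds, column by column.
\[
\begin{array}{c|cccc}
q&\lambda>&\lambda<&\beta<&2L(1/2)+\beta<\\\hline
9&4.16&4.17&0.242&2.80\\
10&4.47&4.49&0.225&2.86\\
11&4.78&4.80&0.211&2.91\\
12&5.07&5.11&0.200&2.996
\end{array}
\]
This proves the lemma.
\end{proof}

At $u=e_s$, the sum in \eqref{eq:op} is nondecreasing in $\alpha_s$, so there is a minimizer $(1;\alpha_0)$. Put $\rho_1=1/(4\alpha_0)$ and $r_0=4\alpha_0^2$.

\begin{lemma}\label{lem:known}
We have $\rho_1>1$ and $1/8<r_0<\alpha_0$. Moreover, $L(\rho)=1$ if and only if $\rho\le r_0$.
\end{lemma}
\begin{proof}
At $u=e_s$, equation \eqref{eq:in} for $b$ reads $\alpha_0=\rho_1L'(\rho_1)/n$, that is, $r_0=L'(\rho_1)/n$. If $\rho_1\le1$, then $1/4\le r_0\le\beta$, contrary to Lemma \ref{lem:num}. Hence, $\rho_1>1$ and $1/8<\beta\le r_0<\alpha_0$.

Use $\alpha=(1;\alpha_0)$ at $u=(1;r_0)$. This gives $\lambda L(r_0)\le L(\rho_1)+n\alpha_0L(r_0)$. Since $\lambda=L(\rho_1)+n\alpha_0$, we get $L(r_0)=1$.

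Conversely, let $t$ be maximal with $\Phi(e_s+te_b)=1$. This vector is a dual of $e_s$. By \eqref{eq:equality} and (F3), its minimizers satisfy $\alpha_y=\Phi(w_y)=\lambda T(y)=\alpha_0$ for $y\ne s$. For a third symbol $x$, the unit vector $w_b/\alpha_0$ dominates $e_b+(t^2/r_0)e_x$. Thus, $t^2/r_0\le t$. Hence, $L(\rho)=1$ implies $\rho\le t\le r_0$.
\end{proof}

\subsection{Which transitions are used}

\begin{lemma}\label{lem:repeat}
In \eqref{eq:sym}, if $\alpha_b\ge u_s/2$, then $R_b>0$ and hence $\alpha_b=u_b$.
\end{lemma}
\begin{proof}
Suppose that $R_b=0$. Let $c_1,c_2,c_3$ be the entries of $c([1;\sigma;r])$ at $b$, at $s$ and elsewhere, and put $\mu=\sigma c_2+(n-1)rc_3$. Then $c_1+\mu=\Phi([1;\sigma;r])\ge1$. Since $\rho'\le1/2$, we have $c_b(w_s)\le L'(1)/n=\beta$. So \eqref{eq:in} for $b$ gives $c_1\le\beta u_s^2/(4\alpha_b^2)+\mu$, and therefore
\[
2\mu\ge1-\beta u_s^2/(4\alpha_b^2).
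\]
Apply (F1) with $v=[1;\frac12;\frac12]$. As $r\le1/4$,
\[
L(\tfrac12)\ge c_1+2\mu-(2\sigma-\tfrac12)c_2\ge1+\mu-(2\sigma-\tfrac12)c_2.
\]
If $\alpha_s\ge\alpha_b$, then $\sigma\le1/4$ and $2\mu\ge1-\beta$, so $2L(\frac12)\ge3-\beta$.

If $\alpha_s<\alpha_b$, then $2\mu\ge1-\beta/4$. Equation \eqref{eq:in} for $s$ gives $n\alpha_b\sigma c_2\le\alpha_s$, so
\[
(2\sigma-\tfrac12)c_2\le2\sigma^2c_2\le 2r/n\le1/(2n).
\]
Thus, $2L(\frac12)\ge3-\beta/4-1/n\ge3-\beta$, because $n\beta\ge8/5.11>4/3$. Both cases contradict Lemma \ref{lem:num}.
\end{proof}

\begin{lemma}\label{lem:zero}
In \eqref{eq:sym}, if $\alpha_b\le\alpha_s/2$, then $M_b(s)=0$ and hence $R_s=M_s(s)$.
\end{lemma}
\begin{proof}
We must show that $[1;\sigma;r]$ has no mass at $s$ when $2\sigma\le r\le1/4$. Suppose that it has. In this proof, $\alpha$, $w_y$, $M_y$ and $R_y$ refer to $u=[1;\sigma;r]$.

For $x\ne s$, we have $\alpha_x\ge2\sigma$, so $w_s(x)/\alpha_s\le1/8<r_0$. By Lemma \ref{lem:known} and (F3), $M_s=\alpha_se_s$. Then \eqref{eq:out} gives $R_s>0$, so $\alpha_s=\sigma$. Equation \eqref{eq:in} gives $\sigma>M_b(s)=c_s(w_b)/(4\sigma)$. Hence, $c_s(w_b)<1/16<\beta$.

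By (F2) and \eqref{eq:beta}, the entry of $c(w)$ at a largest coordinate of $w$ is at least $\beta$. So $s$ is not a largest coordinate of $w_b$. But $w_b(s)=1/(4\sigma)\ge2$ exceeds $w_b(x)$ for all $x\notin\{b,s\}$. The largest coordinate is therefore $w_b(b)=\alpha_b>2$. Then $R_b=0$, and \eqref{eq:in} gives $\beta\alpha_b\le M_b(b)\le n/(64\alpha_b)$. Thus, $\alpha_b^2\le n\lambda/64<1$, a contradiction.
\end{proof}

\subsection{The belief remembers the run length}

\begin{lemma}\label{lem:inj}
The map $f$ takes each value in $(0,1)$ at most once.
\end{lemma}
\begin{proof}
Let $f(\theta)=f(\tilde\theta)\in(0,1)$, and mark the quantities at $\tilde\theta$ with a tilde. The common successor has full support. Hence, $\rho'>0$ is the same for both, and $M_s(s)>0$.

\emph{Case $\rho'\ge1/2$.} Here $\alpha_b\le u_s^2/(2\alpha_s)\le\alpha_s/2$. By Lemma \ref{lem:zero}, $R_s>0$, so $\alpha_s=u_s$. Scale both duals to have $u_s=1$. Then $\alpha$ and $w_s$ are the same for both. Put $\Lambda(r)=\Phi([1;0;r])$. By Lemma \ref{lem:zero} and (F3), equation \eqref{eq:in} for $b$ reads
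\[
\alpha_b\big(\Lambda(r)-2r\Lambda'(r)\big)=R_b+M_s(b).
\]
If $u_b=\tilde u_b$, then $\theta=\tilde\theta$. Otherwise, say $u_b<\tilde u_b\le\alpha_b$. Then $r<\tilde r$ and $R_b=0\le\tilde R_b$. By convexity, $\Lambda-r\Lambda'$ is nonincreasing, so $\tilde r\Lambda'(\tilde r)\le r\Lambda'(r)$. This forces $\Lambda'=0$ on $[0,\tilde r]$, and then $\tilde R_b=0$. By \eqref{eq:out}, $\theta=\tilde\theta=1$.

\emph{Case $\rho'<1/2$.} If $\alpha_b<u_s/2$, then Lemma \ref{lem:zero} gives $\alpha_s=u_s$ and $\rho'>1/2$. So $\alpha_b\ge u_s/2$, and $\alpha_b=u_b$ by Lemma \ref{lem:repeat}. Scale both duals to have $\alpha_s=1$. Then $w_s$ is the same for both, and $u_b=u_s^2/(4\rho')$. Equation \eqref{eq:in} for $s$ reads
\[
M_s(s)=R_s+\tfrac n4u_b^2\,c_s\big([1;\tfrac{u_b}4;\tfrac14]\big).
\]
Suppose that $u_s<\tilde u_s\le1$. Then $R_s=0$, so the last term is positive. By convexity, it is strictly larger at $\tilde u_b>u_b$, which gives $\tilde R_s<0$. Hence, $u=\tilde u$ and $\theta=\tilde\theta$.
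\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1, for $9\le q\le12$]
Let $\theta_0=1$ and $\theta_{j+1}=f(\theta_j)$. The vector $(1;\rho_1)$ is a dual for $\theta_1$, so $\theta_1<1$ by Lemma \ref{lem:known}. At this vector, Lemma \ref{lem:repeat} gives $\alpha_b=\rho_1$, and so $\rho'=\alpha_0/\alpha_s$.

Suppose that $\theta_2=1$. Then $\rho'\le r_0$, that is, $\alpha_s\ge\rho_1>1$. Hence, $R_s=0$ and $\alpha_s=M_s(s)=nM_b(s)$. Also, $\sigma\le r=1/4$, so $s$ is a smallest coordinate of $w_b$, and $c_s(w_b)\le\beta$ by (F1) and (F2). This gives $\alpha_s\le n\beta\rho_1/4<\rho_1$, a contradiction. Therefore, $\theta_2<1$. Since $f(0)=1$, we also have $\theta_1>0$.

Now use Lemma \ref{lem:inj} and the intermediate value theorem. We have $f\ge\theta_1$, since otherwise the value $\theta_1$ would be taken twice. We have $f<1$ on $[\theta_1,1]$, since otherwise the values in $(\theta_2,1)$ would be taken on both sides of $\theta_1$. Thus, $f$ maps $[\theta_1,1]$ injectively into $[\theta_1,1)$, and the $\theta_j$ are all distinct.

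Finally, one of any two consecutive steps has $\alpha_b\le\alpha_s/2$. Indeed, if the first does not, then its $\rho'$ is less than $1/2$, and Lemma \ref{lem:repeat} forces $\alpha_b<u_s/2$ at the second. At such a step, Lemma \ref{lem:zero} and \eqref{eq:update} give $\theta_{j+1}=2p/(1+p)$, where $p=P(X=s|S=s)$. So $p$ takes infinitely many values.
\end{proof}

\section{The Optimal Policy for Large Alphabets}\label{sec:large}

In this section, $q$ is sufficiently large. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide positive constants that do not depend on $q$. When a hypothesis contains such constants, the constants in the conclusion and the required size of $q$ depend only on them.

\subsection{Light and heavy symbols}

\begin{lemma}\label{lem:l2}
We have $\lambda\asymp q^{3/4}$ and $\Phi(u)\asymp\|u\|_2$.
\end{lemma}
\begin{proof}
Take $\alpha_y=u_y+t$. Then $\Phi(w_y)\le\alpha_y+q\beta u_y^2/(4t)$. Optimizing $t$ and using $\beta\ge1/q$ gives
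\[
\lambda\Phi(u)\le\|u\|_1+q\sqrt\beta\|u\|_2\le2q\sqrt\beta\|u\|_2 .
\]
Conversely, \eqref{eq:beta} gives $2\Phi(w_y)\ge\alpha_y+\beta\sum_{x\ne y}u_y^2/(4\alpha_x)$. Sum over $y$, and minimize over each $\alpha_x>0$:
\[
2\lambda\Phi(u)\ge\sqrt\beta\sum_x\big(\|u\|_2^2-u_x^2\big)^{1/2}\ge n\sqrt\beta\|u\|_2 .
\]
Thus, $\lambda\Phi(u)\asymp q\sqrt\beta\|u\|_2$. Taking $u=e_s$ gives $\lambda\asymp q\sqrt\beta$, so $\Phi\asymp\|\cdot\|_2$. Then $u=\mathbf 1$ gives $\beta\asymp q^{-1/2}$.
\end{proof}

Call a symbol $x$ \emph{light} in $w$ if $w(x)\lesssim q^{-1/2}\Phi(w)$, and \emph{heavy} in $w$ if $w(x)\gtrsim\Phi(w)$.

\begin{lemma}\label{lem:light}
Let $u$ be a unit vector with minimizer $\alpha$, and run the optimal policy from $z=z(u)$.
\begin{enumerate}
\item For all $x$, $\alpha_x\ge\lambda/(4q)$ and $T(x)\ge1/(4q)$. Also, $\eta\asymp q^{-1/2}$, and every $x\ne y$ is light in $w_y$.
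\item If $x$ is heavy in $u$, then $P_X(x)=0$ and $z(x)=2T(x)\asymp1$.
\item If $x$ is light in $u$, then $R_x=0$, $\alpha_x\asymp q^{-1/4}$, and $x$ is heavy in $w_x$. Moreover,
\begin{gather}
T(x)\asymp\sum_{y\ne x}T(y)z_y(x)\asymp 1/q,\label{eq:inflow}\\
z(x)=2\Pr(Y_1=x)-4\Pr(Y_1=Y_2=x).\label{eq:est}
\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}
1) Let $\alpha_{x}$ be a smallest coordinate of $\alpha$. Since $\sum_y\alpha_y\le\lambda$, we have $z(x)\le u_x\le\alpha_x\le\lambda/q=o(1)$. Also, $\sum_yR_y\le\|u\|_1\lesssim\sqrt q=o(\lambda)$. By (F2), $M_y(x)\ge M_y(x')$ whenever $y\notin\{x,x'\}$. Summing \eqref{eq:out} over $y\ne x$ and using \eqref{eq:in} gives
\[
(1-o(1))\lambda\le2n\sum_{y\ne x}M_y(x)\le2n\alpha_x.
\]
This proves the claims on $\alpha$, $T$ and $\eta$.

This lower bound and $\sum_y\alpha_y\le\lambda$ give $(\sum_{x\ne y}\alpha_x^{-2})^{1/2}\asymp\lambda$ for every $y$. By Lemma \ref{lem:l2}, $\Phi(w_y-\alpha_ye_y)\asymp\lambda u_y^2$. Hence,
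\begin{equation}\label{eq:apriori}
T(y)\gtrsim u_y^2,\qquad \sum_{x\ne y}M_y(x)\lesssim\lambda u_y^2,\qquad
\frac{w_y(x)}{\Phi(w_y)}\lesssim\frac1{\lambda\alpha_x}\lesssim q^{-1/2}\quad(x\ne y).
\end{equation}

2) By \eqref{eq:apriori}, $T(x)\gtrsim1$. Suppose that $M_x(x)>0$. Lemma \ref{lem:threshold} gives $\alpha_x\ge\eta\lambda T(x)\gtrsim q^{1/4}$, so $R_x=0$. For $y\ne x$, \eqref{eq:apriori} now gives $w_y(x)/\Phi(w_y)\lesssim1/q$. This is below $\eta$, so $M_y(x)=0$, contrary to \eqref{eq:in}. Thus, $M_x(x)=0$, and $P_X(x)=0$ by \eqref{eq:update}.

3) Here $u_x<\alpha_x$, so $R_x=0$. By \eqref{eq:out} and \eqref{eq:apriori}, $z(x)\lesssim1/q$. Likewise, $z_y(x)\lesssim1/q$ for $y\ne x$, since $x$ is light in $w_y$. Equations \eqref{eq:in} and \eqref{eq:out} become
\[
T(x)z_x(x)=\sum_{y\ne x}T(y)z_y(x),\qquad 2T(x)\big(1-z_x(x)\big)=z(x).
\]
Hence, $T(x)\lesssim1/q$. As $\lambda/(4q)\le\alpha_x\le\Phi(w_x)=\lambda T(x)$, we get $\alpha_x\asymp q^{-1/4}$, and $x$ is heavy in $w_x$. By part 2, $z_x(x)=2\Pr(Y_2=x|Y_1=x)\asymp1$. The last display then gives \eqref{eq:inflow} and \eqref{eq:est}.
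\end{proof}

Since the belief can be read from the output law, it is stable under changes of the dual. For $w,w'$ with the same support, put $d_x=m_x(w)-m_x(w')$ and
\[
J(w,w')=\sum_{x:\,w(x)>0}d_x\ln\frac{w(x)}{w'(x)}.
\]

\begin{lemma}\label{lem:stable}
Let $\Phi(w)\asymp\Phi(w')\asymp1$. If $x$ is light in both vectors, then $J\gtrsim qd_x^2$. If $x$ is heavy in both, then
\[
J\ge\tfrac12d_x\ln\big(m_x(w)/m_x(w')\big)\gtrsim d_x^2 .
\]
\end{lemma}
\begin{proof}
Consider the measures $\mu=\Phi(w)\mathsf P^2_{z(w)}$ and $\mu'=\Phi(w')\mathsf P^2_{z(w')}$. By \eqref{eq:KL}, $D(\mathsf P^2_{z(w)}\|\mathsf P^2_{z(w')})\le B(z(w),w')$. Since $B(z(w),w)=0$, this is equivalent to
\[
\sum\mu\ln(\mu/\mu')\le\sum_xm_x(w)\ln\big(w(x)/w'(x)\big).
\]
Adding the symmetric inequality gives $J\ge\sum(\mu-\mu')\ln(\mu/\mu')$. All terms are nonnegative. So, by the log-sum inequality, every nonempty event $E$ satisfies
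\[
J\ge\big(\mu(E)-\mu'(E)\big)\ln\frac{\mu(E)}{\mu'(E)}\ge\frac{(\mu(E)-\mu'(E))^2}{\max(\mu(E),\mu'(E))}.
\]
For light $x$, use the two events in \eqref{eq:est}, whose measures are $O(1/q)$. For heavy $x$, use $\{Y_1=x\}$, whose measures are $m_x(w)/2$ and $m_x(w')/2$.
\end{proof}

\subsection{An asymmetry decays but does not vanish}

For two symbols $a\ne b$, define the \emph{gap} of $u$ as $U=\ln(u_a/u_b)$, and put $A=\ln(\alpha_a/\alpha_b)$. If $y\notin\{a,b\}$ and $u_y>0$, then the gap of $w_y$ is $-A$. The next lemma is the core of the proof.

\begin{lemma}\label{lem:gap}
Let $u$ be a unit dual of $z$ in which $a$ and $b$ are light. Suppose that $z(b)\gtrsim1/q$ and $0<|U|\lesssim1$. Then $|z(a)-z(b)|\asymp|U|/q$, and
\[
\kappa_1\le A/U\le1-\kappa_1
\]
for a constant $\kappa_1>0$.
\end{lemma}
\begin{proof}
Let $\tau$ exchange the coordinates $a$ and $b$. By (F2), $z(a)-z(b)$ has the sign of $U$, and its modulus is $\gtrsim|U|z(b)$. Since $J(u,\tau u)=2U(z(a)-z(b))$, Lemma \ref{lem:stable} shows that its modulus is $\lesssim|U|/q$. This is the first claim.

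\emph{Step 1: balance.} By Lemma \ref{lem:light}, $|A|\lesssim1$. Apply the same two arguments to $w_y$ for $y\notin\{a,b\}$. They show that $M_y(b)-M_y(a)$ is zero or has the sign of $A$, and that
\[
|A|M_y(b)\lesssim|M_y(b)-M_y(a)|\lesssim|A|\Phi(w_y)/q .
\]
By \eqref{eq:inflow}, $\sum_{y\notin\{a,b\}}M_y(b)\asymp\lambda/q\asymp\Phi(w_b)$, because the omitted term $M_a(b)$ is $O(\lambda/q^2)$. Subtracting \eqref{eq:in} for $b$ from \eqref{eq:in} for $a$ therefore gives
\begin{equation}\label{eq:bal}
\big[M_a(a)+M_a(b)\big]-\big[M_b(b)+M_b(a)\big]=-\omega A\,\Phi(w_b),\qquad\omega\asymp1 .
\end{equation}

\emph{Step 2: reduction to one coordinate.} Put $v^0=w_b/\Phi(w_b)$ and $v^1=\tau w_a/\Phi(w_b)$. The ratio $v^1/v^0$ is $e^A$ at $b$, $e^{2U+A}$ at $a$, and $e^{2U}$ elsewhere. Let $v^2$ equal $v^1$, except that $v^2(a)=e^{2U}v^0(a)$. All three vectors are positive and have norm $\asymp1$. In each of them, $b$ is heavy and every other symbol is light. Equation \eqref{eq:bal} says that
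\[
m_b(v^1)+m_a(v^1)-m_b(v^0)-m_a(v^0)=-\omega A .
\]
Let $\varepsilon=|A|+|U|$. We apply Lemma \ref{lem:stable} to two pairs.

For $(v^1,v^2)$, we have $J=Ad_a$. So $|d_a|\lesssim\varepsilon/q$, hence $J\lesssim\varepsilon^2/q$ and $|d_b|\lesssim\varepsilon/\sqrt q$.

For $(v^2,v^0)$, we have
\[
d_b^2\lesssim J=(A-2U)d_b+2U\big(\Phi(v^2)-1\big)\lesssim\varepsilon|d_b|+\varepsilon^2 .
\]
So $|d_b|\lesssim\varepsilon$, hence $J\lesssim\varepsilon^2$ and $|d_a|\lesssim\varepsilon/\sqrt q$.

It follows that $m_b(v^2)-m_b(v^0)=-\omega A+O(\varepsilon/\sqrt q)$. Both masses are $\asymp1$, so
\begin{equation}\label{eq:Gamma}
\ln\frac{m_b(v^2)}{m_b(v^0)}=-\omega'A+O(\varepsilon/\sqrt q),\qquad\omega'\asymp1 .
\end{equation}

\emph{Step 3: an upper bound on the curvature.} Let $v(t)$ be $v^0$ with its coordinate $b$ multiplied by $t$, and put $\psi(t)=\Phi(v(t))$. Then $m_b(v(t))=t\psi'(t)$. Also, $v^2=e^{2U}v(e^\delta)$ with $\delta=A-2U$. Define $\gamma$ by $\psi'(e^\delta)=e^{\gamma\delta}\psi'(1)$, with $\gamma=1$ if $\delta=0$. The left side of \eqref{eq:Gamma} is then $A+\gamma\delta$.

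If $\delta\ne0$, the pair $(v(e^\delta),v(1))$ has $J=\delta d_b$, which is positive by convexity. Lemma \ref{lem:stable} gives $\delta d_b\ge\frac12(1+\gamma)\delta d_b$. Hence, $\gamma\le1$.

\emph{Step 4: a lower bound on the curvature.} Put $\zeta=z(v^0)=z_b$. By Lemma \ref{lem:light}, $\zeta(b)\gtrsim1$ and $1-\zeta(b)=z(b)/(2T(b))\gtrsim1$. Let $P$ be the optimal action at $\zeta$, and let $\alpha^0$ be a minimizer at $v^0$. By Lemma \ref{lem:light}, $P$ vanishes on the diagonal, $P_X(b)=0$, and $P_X(x)\lesssim1/q$ for all $x$. Put $\pi_x=P(S=b|X=x)$.

In \eqref{eq:op} for $v(t)$, bound each term from below by (F1), using the subgradient at $w_y(v^0,\alpha^0)$. For a candidate $\alpha'$, with $\xi_x=\alpha'_x/\alpha^0_x$, the sum is at least
\[
\frac\lambda2\sum_xP_X(x)\Big[\xi_x+\frac{1-\pi_x+\pi_xt^2}{\xi_x}\Big].
\]
Hence, $\psi(t)\ge\sum_xP_X(x)(1-\pi_x+\pi_xt^2)^{1/2}$. We have $\psi(1)=1$ and $\psi'(1)=\zeta(b)=\sum_xP_X(x)\pi_x$. For bounded $t$, it follows that
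\[
\psi(t)-\psi(1)-\psi'(1)(t-1)\gtrsim(t-1)^2\sum_xP_X(x)\pi_x(1-\pi_x).
\]
By (F2), $P(y,x)$ is a nonincreasing function of $\alpha^0_x$ on $x\ne y$. So Chebyshev's sum inequality applies, and
\begin{align*}
\sum_xP_X(x)\pi_x(1-\pi_x)&\gtrsim q\sum_{y\ne b}\ \sum_{x\notin\{b,y\}}P(b,x)P(y,x)\\
&\ge\sum_{y\ne b}\big(\zeta(b)-P(b,y)\big)\zeta(y)\gtrsim1 .
\end{align*}
By convexity, $(\psi'(t)-\psi'(1))(t-1)\gtrsim(t-1)^2$. Since $\psi'\asymp1$ at $1$ and at $e^\delta$, we get $\gamma\gtrsim1$.

\emph{Step 5: conclusion.} Equation \eqref{eq:Gamma} reads $(1+\gamma+\omega')A=2\gamma U+O(\varepsilon/\sqrt q)$. Hence, $|A|\lesssim|U|$ and
\[
\frac AU=\frac{2\gamma}{1+\gamma+\omega'}+O(q^{-1/2}).
\]
The fraction is $\gtrsim1$, and it is at most $2/(2+\omega')$.
\end{proof}

To create a gap, we use the following \emph{reset}. If $u$ is a unit dual of $z$ and $z(a)=0$, we may set $u_a=\eta/2$. By Lemma \ref{lem:threshold} and (F3), the result is still a unit dual of $z$, and $a$ is light in it. If $b$ is light and $z(b)>0$, then $\eta\le u_b\lesssim\eta$, so $|U|\asymp1$.

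\begin{proof}[Proof of Theorem \ref{thm:main}, part 1, for large $q$]
The symbol $s$ is heavy in $e_s$. So the output $s$ leads from $e_s$ to the uniform belief on $\cX\setminus\{s\}$. Take $a=s$ and any $b\ne s$, and reset $u_a$. The hypotheses of Lemma \ref{lem:gap} now hold.

Whenever they hold, \eqref{eq:inflow} provides an output $y\notin\{a,b\}$ with $z_y(b)\gtrsim1/q$, because the term $y=a$ is $O(q^{-2})$. The constant here depends only on the constant in the lightness of $a$ and $b$. In $w_y$, both symbols are light with the absolute constant of \eqref{eq:apriori}, and the gap is $-A$, where $0<|A|<|U|$. We can therefore continue indefinitely with the same constants.

Along the resulting output sequence, the gap is never zero and tends to zero geometrically. By Lemma \ref{lem:gap}, the ratio $z(a)/z(b)$ tends to $1$ and never equals $1$. So it takes infinitely many values. By \eqref{eq:update}, the same is true of $P(X=a|S=y)/P(X=b|S=y)$.
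\end{proof}

\section{Consequences for the Q-Graph Bounds}\label{sec:graphs}

Let $W$ be the channel law. A \emph{test distribution} on $G$ is a kernel $\hat T(y|\nu)$. We have $I(X,S;Y|Q)=\inf_{\hat T>0}\mathbb E\,D(W(\cdot|X,S)\|\hat T(\cdot|Q))$. The expectation is linear in the stationary law and convex in $\hat T$. By the minimax theorem,
\[
\overline C(G)=\inf_{\hat T>0}\ \max\ \mathbb E\,D\big(W(\cdot|X,S)\,\|\,\hat T(\cdot|Q)\big).
\]
The infimum is attained at some $\hat T>0$, since under the uniform input the expectation diverges when an entry of $\hat T$ tends to zero. For this $\hat T$, linear programming duality gives a function $V$ such that, for all $s,\nu,x$,
\begin{equation}\label{eq:dualbell}
\overline C(G)+V(s,\nu)\ge D\big(W(\cdot|x,s)\,\|\,\hat T(\cdot|\nu)\big)+\sum_yW(y|x,s)V\big(x,g(\nu,y)\big).
\end{equation}
This is the Bellman inequality of the duality bound \cite{dual}.

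\subsection{Proof of Theorem \ref{thm:main}, parts 2 and 3}

Suppose that $\overline C(G)\le\ln\lambda$. Put $u^\nu_s=e^{-V(s,\nu)}$ and, for a fixed $\nu$, put $\alpha_y=\lambda\hat T(y|\nu)u^{g(\nu,y)}_y$. The case $x=s$ of \eqref{eq:dualbell} gives $\alpha\ge u^\nu$. The case $x\ne s$ gives $w_y(u^\nu,\alpha)\le\lambda\hat T(y|\nu)u^{g(\nu,y)}$. Therefore,
\[
\lambda\Phi(u^\nu)\le\sum_y\Phi(w_y)\le\lambda\sum_y\hat T(y|\nu)\Phi\big(u^{g(\nu,y)}\big).
\]
By the maximum principle on the strongly connected graph, $\Phi(u^\nu)$ is constant, and both inequalities are equalities. So $\alpha$ is a minimizer, and (F3) gives $z(w_y)=z(u^{g(\nu,y)})$. The finite set of beliefs $\{z(u^\nu)\}$ is thus closed under the optimal policy. This contradicts part 1 and proves part 2.

For a graph-based encoder with action $P_\nu$ at node $\nu$, stationarity gives
\begin{equation}\label{eq:enc}
\Cfb-I(X,S;Y|Q)=\mathbb E\,\Delta(P_Q).
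\end{equation}
If this were zero, the beliefs at the nodes of positive probability would again form a finite closed set.

Finally, take any input distribution on $G$. The pair (belief, node) is a Feller Markov chain on a compact space, and $\Delta$ is a continuous function of this pair. Suppose that the limit superior in part 3 equals $\Cfb$. By \eqref{eq:tele}, some weak limit of the time-averaged laws is an invariant measure under which $\mathbb E\Delta=0$. On its support, the action is optimal, so every output has positive probability. By continuity, the support is closed under all transitions. From any belief in it, the optimal policy uses only the finitely many probabilities $p(x|s,\nu)$. This contradicts part 1. \qed

\subsection{Proof of Theorem \ref{thm:size}}

Let $\hat T^\ell_\nu$ be the law of $\ell$ outputs generated by a test distribution from the node $\nu$.

\begin{lemma}\label{lem:hell}
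Under the hypotheses of Theorem \ref{thm:size}, put $\ell=2k+7$. There is an absolute constant $\kappa_2>0$ such that, for every belief $z$, test distribution $\hat T$ and node $\nu$,
\[
\sum_{y^\ell}\Big(\sqrt{\mathsf P^\ell_z(y^\ell)}-\sqrt{\hat T^\ell_\nu(y^\ell)}\Big)^2\ge\kappa_2^kq^{-3}.
\]
\end{lemma}
\begin{proof}
\emph{Prefixes.} Consider the output prefixes $(y,s,s,s,s)$ with $s\ne y$. By Lemma \ref{lem:light}, $s$ is light after the first output and heavy after the second. It has zero mass after the third. The fourth output gives $e_s$, and the fifth gives the uniform belief on $\cX\setminus\{s\}$. The total probability of these prefixes is $\gtrsim1/q$.

\emph{Words.} Fix a prefix, and continue with a word $a_1a_1a_2a_2\cdots a_ka_k$, where the $a_i\ne s$ are distinct. By symmetry, the symbols other than $s$ that have not yet appeared in the word have a common mass.

We claim that this mass is always $\gtrsim1/q$. Before each pair, the last output has zero mass, so after a reset all symbols are light. The at most $k+1$ used symbols have total mass $O(k/q)=o(1)$, so the common mass is at least $1/(2q)$. After the first $a_i$, the symbols other than $a_i$ are light and have total mass $z(a_i)/(2T(a_i))\gtrsim1$. So the common mass is again $\gtrsim1/q$. As $a_i$ is now heavy, the second $a_i$ has probability $\gtrsim1$ and leaves $a_i$ with zero mass. This proves the claim. It also shows that each word has conditional probability at least $(\kappa_3/q)^k$, for an absolute constant $\kappa_3>0$.

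\emph{Separation.} Let $b\ne s$ be a symbol outside the word. After the pair $a_ia_i$ and the reset, the gap between $a_i$ and $b$ has modulus $\asymp1$. Lemma \ref{lem:gap} applies at each later step. So the final belief $z'$ satisfies
\[
|z'(a_i)-z'(b)|\ge\delta:=\kappa_4^k/q\qquad\text{for all }i,
\]
for an absolute constant $\kappa_4>0$, while all unused symbols have equal mass. Hence, words with different sets $\{a_1,\dots,a_k\}$ lead to beliefs at $\ell_\infty$ distance at least $\delta/2$.

\emph{Counting.} For each node $\nu'$, define a vector $\hat z_{\nu'}$ by the right side of \eqref{eq:est}, evaluated under $\hat T^2_{\nu'}$. Call a word \emph{good} if $\|z'-\hat z_{\nu'}\|_\infty<\delta/4$, where $\nu'$ is the node that it reaches. Good words that reach the same node have the same set. The number of sets is $\binom nk\ge(n/\sqrt q)^k\ge2q^{k/3}$. So at least half of the words are not good, and their total conditional probability is at least $\frac12(\kappa_3/2)^k$.

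After such a word, \eqref{eq:est} holds for every symbol. The laws $p=\mathsf P^2_{z'}$ and $\hat p=\hat T^2_{\nu'}$ are therefore at total variation distance at least $\delta/16$. For every $t\ge0$,
\[
\sum\big(\sqrt p-t\sqrt{\hat p}\big)^2\ge1-\Big(\sum\sqrt{p\hat p}\Big)^2\ge(\delta/16)^2 .
\]
Multiply by the probability of the prefix and the word, and sum over the prefixes and the words that are not good. The result is $\gtrsim q^{-1}(\kappa_3/2)^k\delta^2$, as required.
\end{proof}

The sum in Lemma \ref{lem:hell} is a lower bound on the relative entropy in either order.

For the upper bound, sum \eqref{eq:dualbell} along $N$ steps of the optimal policy. Take expectations and use \eqref{eq:tele}:
\[
N\overline C(G)\ge N\Cfb+D\big(\mathsf P^N_z\,\|\,\hat T^N_\nu\big)-O(1).
\]
By the chain rule over blocks of length $\ell$, the relative entropy is at least $\lfloor N/\ell\rfloor\kappa_2^kq^{-3}$. Letting $N\to\infty$ gives $\overline C(G)-\Cfb\ge\kappa_2^kq^{-3}/\ell$.

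For a graph-based encoder, let $\hat T$ be its output kernel and $z^\nu$ its belief at $\nu$. Apply \eqref{eq:KL} with a dual of $z^\nu$, average over $\nu$, and use \eqref{eq:enc}:
\[
\ell\big(\Cfb-I(X,S;Y|Q)\big)\ge\mathbb E\,D\big(\hat T^\ell_Q\,\|\,\mathsf P^\ell_{z^Q}\big)\ge\kappa_2^kq^{-3}.
\]
Since $\ell\le9^k$, both claims hold with $\kappa=\min(\kappa_2,1)/9$. \qed

\section{Conclusions}\label{sec:conc}

We showed that the Ising channel has no finite Q-graph solution for $9\le q\le12$ or for sufficiently large $q$. In these ranges, the obstacle observed in \cite{ASP2} is a property of the channel, and a better learning algorithm cannot remove it. For large $q$, the Q-graph bounds also need superpolynomially many nodes to reach accuracy $q^{-4}$. These results do not limit RL as a numerical estimator, and they do not cover encoders that keep additional hidden state.

We expect Theorem \ref{thm:main} to hold for every $q\ge9$, but the range $13\le q<q_0$ remains open. The argument of Section \ref{sec:small} cannot cover all alphabets, since for large $q$ Lemma \ref{lem:light} shows that a run of equal outputs from $e_s$ alternates between just two beliefs. It would also be interesting to know whether $q^{O(\log q)}$ nodes suffice for inverse-polynomial accuracy.

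\end{document}
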